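# A DIRECT CONVERGENCE PROOF FOR THE LAGRANGE MULTIPLIER METHOD IN A SEMICOERCIVE CONTACT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified Lagrange multiplier method for the plane semicoercive contact problem of Namm and Woo, under their solvability condition. Assuming that a saddle point exists and that the errors in the auxiliary problems are square summable, we give a short proof that both displacements and multipliers converge in norm, with or without proximal regularization. No $H^2$-regularity is needed. We also derive the weak lower semicontinuity of the sensitivity functional from a single coercivity estimate.

## Introduction

Namm and Woo [9] justify a duality method for a semicoercive contact problem in several stages. They prove that the sensitivity functional is lower semicontinuous, treating points inside and outside its domain separately. They then differentiate the dual functional and apply the theory of gradient methods, which gives convergence of the energy. Their final theorem, for which they refer to earlier papers such as [8], asserts norm convergence of a proximal variant to a saddle point, provided that the solutions of the auxiliary problems are bounded in $H^2$. Closely related schemes are treated in [13, 14, 15].

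A shorter classical approach estimates the distance from the iterates to a saddle point [4, 10, 12]. For coercive contact problems it gives norm convergence of the displacements, but only weak convergence of the multipliers (see [1, Theorem 5.2.4]). We start from this estimate and add two observations. First, an intermediate term of the estimate controls the rigid displacement. Second, the $s$th multiplier can be compared pointwise with a function whose $H^1$-norm is $O(\sqrt s)$, and this forces norm convergence. Thus, whenever a saddle point exists, convergence follows without the sensitivity functional, the dual functional or regularity theory (Theorem 2). The semicontinuity result of [9] is proved separately in a few lines (Theorem 1).

## 1. The semicoercive contact problem

The setting is that of [9]. The boundary of a trapezoid $\Omega\subset\mathbb R^2$ is divided into disjoint open parts $\Gamma_O$, $\Gamma_K$, $\Gamma_P$, the first two of positive length. The part $\Gamma_O$ is parallel to the $x_1$-axis, and $\Gamma_K$ lies in a side whose outward unit normal $\nu$ satisfies $\nu_1>0$. Writing $v_n$ for the normal component of $v$ on the boundary, put
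$$
W=\{v\in[H^1(\Omega)]^2:\ v_n=0\text{ on }\Gamma_O\},\qquad K=\{v\in W:\ v_n\le0\text{ on }\Gamma_K\},
$$
$$
a(u,v)=\int_\Omega c_{ijpm}\varepsilon_{pm}(u)\varepsilon_{ij}(v)\,d\Omega,\qquad
L(v)=\int_\Omega F\cdot v\,d\Omega+\int_{\Gamma_P}T\cdot v\,d\Gamma .
$$
Here $\varepsilon(v)$ is the symmetric gradient, and $F$, $T$ are square integrable. The coefficients $c_{ijpm}=c_{jipm}=c_{pmij}\in L_\infty(\Omega)$ form a tensor that is uniformly positive definite on symmetric matrices. The contact problem is
$$
J(v)=\tfrac12a(v,v)-L(v)\to\min,\qquad v\in K. \tag{1}
$$
The translation $e=(1,0)$ belongs to $W$, and $a(e,\cdot)=0$. Throughout, we impose the solvability condition of [9],
$$
L(e)>0. \tag{2}
$$

We write $\|\cdot\|$ for the $H^1(\Omega)$-norm of scalar and vector functions, $|v|_a=a(v,v)^{1/2}$, and $t^+=\max\{t,0\}$. The inner product and norm are $(\cdot,\cdot)$, $\|\cdot\|_\Omega$ in $[L_2(\Omega)]^2$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_\Gamma$ in $L_2(\Gamma_K)$. Pointwise relations hold almost everywhere. The positive constants $c$, $C$ may change from line to line, but never depend on the iteration number.

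We use three textbook facts.

* The trace map $H^1(\Omega)\to L_2(\Gamma_K)$ is bounded and has dense range.
* If $\varphi\in H^1(\Omega)$, then $\varphi^+\in H^1(\Omega)$ and $\|\varphi^+\|\le\|\varphi\|$ [5, Lemma 7.6]. The trace of $\varphi^+$ is the positive part of the trace of $\varphi$.
* (Korn's inequality [2, Section 6.15].) For each $v\in[H^1(\Omega)]^2$ there is a rigid displacement $\rho=(t-bx_2,\ d+bx_1)$ with $\|v-\rho\|\le C|v|_a$.

As usual in semicoercive problems [3, 6, 9], we split off the translation. If $v\in W$, then $v_2=0$ on $\Gamma_O$. Hence $\|d+bx_1\|_{L_2(\Gamma_O)}\le C|v|_a$ by the trace theorem, and so $|b|+|d|\le C|v|_a$. Thus $v=te+z$ with $\|z\|\le C|v|_a$.

Let $p\in L_2(\Gamma_K)$ *balance the load*, that is, $\langle p,e_n\rangle=L(e)$. Then $tL(e)=\langle p,v_n-z_n\rangle$ and $L(v)-\langle p,v_n\rangle=L(z)-\langle p,z_n\rangle$. Therefore, with $C$ depending on $p$,
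$$
\|v\|\le C\big(|v|_a+|\langle p,v_n\rangle|\big),\qquad |L(v)-\langle p,v_n\rangle|\le C|v|_a\qquad\forall v\in W. \tag{3}
$$

By (2), some positive constant $p$ balances the load. For this $p$, the inequalities (3) give
$$
J(v)+2\langle p,v_n^+\rangle\ \ge\ \tfrac12|v|_a^2-C|v|_a+\langle p,|v_n|\rangle\ \ge\ c\|v\|-C .
$$
We obtain the coercivity estimate
$$
c\|v\|\le J(v)+C\big(1+\|v_n^+\|_\Gamma\big)\qquad\forall v\in W. \tag{4}
$$

## 2. The multiplier method

For $m\in L_2(\Gamma_K)$ let $K_m=\{v\in W:\ v_n\le m\text{ on }\Gamma_K\}$. The sensitivity functional is $\chi(m)=\inf_{K_m}J$, where $\inf\emptyset=+\infty$. It is convex, since $J$ is convex and the constraint is linear in $(v,m)$.

**Theorem 1.** *Under condition (2), the infimum $\chi(m)$ is attained whenever $K_m\ne\emptyset$, and $\chi$ is weakly lower semicontinuous on $L_2(\Gamma_K)$.*

*Proof.* Estimate (4) lets us use the standard argument for value functions (compare [11, Theorem 1.17] and [7, Proposition 2.2] in finite dimensions). On the closed convex set $K_m$ we have $\|v_n^+\|_\Gamma\le\|m\|_\Gamma$. By (4), the continuous convex functional $J$ is coercive there, so it attains its infimum if $K_m\neq\emptyset$.

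Let $m^i\to m$ in $L_2(\Gamma_K)$ and $\chi(m^i)\le\alpha<\infty$. By (4), the corresponding minimizers $v^i$ are bounded, so a subsequence converges weakly to some $v\in W$. The inequalities $v^i_n\le m^i$ and $J(v^i)\le\alpha$ pass to the weak limit, whence $\chi(m)\le\alpha$. The sublevel sets of $\chi$ are thus closed and convex, and therefore weakly closed. $\square$

Fix $r>0$. The modified Lagrangian functional on $W\times L_2(\Gamma_K)$ is
$$
M(v,l)=J(v)+\frac1{2r}\Big(\|(l+rv_n)^+\|_\Gamma^2-\|l\|_\Gamma^2\Big).
$$

**Definition 1.** A *saddle point* of $M$ is a pair $(u,\lambda)\in W\times L_2(\Gamma_K)$ such that $u$ minimizes $M(\cdot,\lambda)$ and $\lambda$ maximizes $M(u,\cdot)$.

The functional $M$ is differentiable, convex in $v$ and concave in $l$, so its saddle points are exactly its critical points. The derivative in $l$ vanishes when $\lambda=(\lambda+ru_n)^+$. Hence saddle points are characterized by
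$$
\lambda\ge0,\quad u_n\le0,\quad\lambda u_n=0\ \text{ on }\Gamma_K;\qquad a(u,v)+\langle\lambda,v_n\rangle=L(v)\quad\forall v\in W. \tag{5}
$$
In this case $u$ solves (1), because $J(v)-J(u)\ge-\langle\lambda,v_n\rangle\ge0$ for $v\in K$. Taking $v=e$ in (5) shows that $\lambda$ balances the load.

Fix $\theta\ge0$ and $(u^0,l^0)\in W\times L_2(\Gamma_K)$. For $s=1,2,\dots$ the method has two steps.

(i) Find $u^s\in W$ with $\|u^s-\bar u^s\|\le\delta_s$, where $\bar u^s$ is a minimizer over $W$ of
$$
\Phi_s(v)=M(v,l^{s-1})+\tfrac\theta2\|v-u^{s-1}\|_\Omega^2 .
$$

(ii) Set $l^s=(l^{s-1}+ru^s_n)^+$.

The minimizer exists even for $\theta=0$. Indeed, put $y=\|(l+rv_n)^+\|_\Gamma$. Then $r\|v_n^+\|_\Gamma\le y+\|l\|_\Gamma$, and for fixed $l$ estimate (4) gives $M(v,l)\ge c\|v\|+y^2/(2r)-C(1+y)$. So the continuous convex functional $\Phi_s$ is coercive.

**Theorem 2.** *Let (2) hold, let $M$ have a saddle point $(u,\lambda)$, and let $\sum\delta_s^2<\infty$. Then, for any $r>0$, $\theta\ge0$ and initial point, every sequence generated by (i), (ii) satisfies*
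$$
\sum_{s}\|u^s-u\|^2<\infty,\qquad\lim_{s\to\infty}\|l^s-\lambda\|_\Gamma=0 .
$$
*In particular, $(u^s,l^s)\to(u,\lambda)$ in $[H^1(\Omega)]^2\times L_2(\Gamma_K)$, the saddle point is unique, and $J(u^s)\to\min_KJ$.*

*Proof.* Put
$$
w^s=u^s-u,\qquad\mu^s=l^s-\lambda,\qquad m^s=\frac{l^s-l^{s-1}}r=\max\Big\{u^s_n,-\frac{l^{s-1}}r\Big\}.
$$
The derivative $\Phi_s'$ vanishes at $\bar u^s$ and is Lipschitz continuous uniformly in $s$, so its norm at $u^s$ is at most $C\delta_s$. In view of (ii) and (5), this says that
$$
\big|a(w^s,v)+\theta(w^s-w^{s-1},v)+\langle\mu^s,v_n\rangle\big|\le C\delta_s\|v\|\qquad\forall v\in W. \tag{6}
$$

*Displacements.* For $s\ge1$ we have $l^s\ge0$, $u^s_n\le m^s$ and $l^su^s_n=l^sm^s$. Together with (5), these give $\langle l^s,w^s_n\rangle\ge\langle l^s,m^s\rangle$ and $\langle\lambda,w^s_n\rangle\le\langle\lambda,m^s\rangle$. Taking $v=w^s$ in (6), we find
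$$
|w^s|_a^2+\theta(w^s-w^{s-1},w^s)+\langle l^s,m^s\rangle-C\delta_s\|w^s\|\ \le\ \langle\lambda,w^s_n\rangle\ \le\ \langle\lambda,m^s\rangle. \tag{7}
$$
Define $E_s\ge1$ and $D_s\ge0$ by
$$
E_s=1+\tfrac1r\|\mu^s\|_\Gamma^2+\theta\|w^s\|_\Omega^2,\qquad
D_s^2=2|w^s|_a^2+r\|m^s\|_\Gamma^2+\theta\|w^s-w^{s-1}\|_\Omega^2 .
$$
Compare the two outer members of (7), using $rm^s=\mu^s-\mu^{s-1}$ and the Hilbert space identity $2x\cdot(x-y)=|x|^2-|y|^2+|x-y|^2$. This gives the classical estimate
$$
E_s-E_{s-1}+D_s^2\le C\delta_s\|w^s\|. \tag{8}
$$

Since $\|l^s\|_\Gamma\le C\sqrt{E_s}$, the Cauchy–Schwarz inequality also bounds the middle member of (7) from both sides:
$$
|\langle\lambda,w^s_n\rangle|\le CD_s\sqrt{E_s}+C\delta_s\|w^s\| .
$$
Insert this in the first inequality of (3), with $p=\lambda$. As $\delta_s\to0$, the last term can be absorbed, and for all large $s$
$$
\|w^s\|\le CD_s\sqrt{E_s}. \tag{9}
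$$
By (8), (9) and Young's inequality, for all large $s$,
$$
E_s-E_{s-1}+\tfrac12D_s^2\le C\delta_s^2E_s. \tag{10}
$$

Thus $E_s\le(1-C\delta_s^2)^{-1}E_{s-1}$ for large $s$, and $E_s$ is bounded because $\sum\delta_s^2<\infty$. The right side of (10) is then summable, so $E_s$ converges and $\sum D_s^2<\infty$. By (9), $\sum\|w^s\|^2<\infty$. In particular $w^s\to0$, and hence $\lim\|\mu^s\|_\Gamma$ exists. It remains to show that this limit is zero.

*Multipliers.* For $\varphi\in H^1(\Omega)$, the field $v=\varphi e/\nu_1$ belongs to $W$ and has $v_n=\varphi$ on $\Gamma_K$. So (6) yields
$$
|\langle\mu^s,\varphi\rangle|\le\eta_s\|\varphi\|,\qquad\text{where }\ \eta_s=C\big(\delta_s+\|w^s\|+\|w^{s-1}\|\big),\quad\sum\eta_s^2<\infty. \tag{11}
$$
Since $\mu^s$ is bounded and traces are dense, $\mu^s\to0$ weakly in $L_2(\Gamma_K)$.

Step (ii) reads $l^s=(l^{s-1}+rw^s_n+ru_n)^+$. We omit the term $ru_n\le0$ and run the resulting recursion in all of $\Omega$. That is, we choose any $q^0\in H^1(\Omega)$ and set
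$$
q^s=(q^{s-1}+r\,w^s\cdot\nu)^+ .
$$
Taking positive parts does not increase the $H^1$-norm. Hence, by the Cauchy–Schwarz inequality,
$$
\|q^s\|\le\|q^0\|+r\sum_{j=1}^s\|w^j\|\le\|q^0\|+C\sqrt s. \tag{12}
$$

Let $g=|l^0-q^0|$ on $\Gamma_K$. The function $t\mapsto t^+$ is nondecreasing and $1$-Lipschitz, so induction on $s$ gives
$$
l^s-q^s\le g\ \text{ on }\Gamma_K,\qquad|l^s-q^s|\le g\ \text{ where }u_n=0 .
$$
For $s\ge1$, at points where $\mu^s<0$ we have $\lambda>l^s\ge0$, and so $u_n=0$. Therefore $\mu^s(l^s-q^s)\le|\mu^s|\,g$ on all of $\Gamma_K$. With (11) and (12), this gives
$$
\begin{aligned}
\|\mu^s\|_\Gamma^2&=\langle\mu^s,l^s-q^s\rangle+\langle\mu^s,q^s\rangle-\langle\mu^s,\lambda\rangle\\
&\le C\|g\|_\Gamma+\eta_s\big(\|q^0\|+C\sqrt s\big)-\langle\mu^s,\lambda\rangle,
\end{aligned}
$$
where $C$ does not depend on $q^0$. The last term tends to zero by weak convergence. The middle term tends to zero along a subsequence, since $\sum\eta_s^2<\infty$ forces $\liminf\sqrt s\,\eta_s=0$. Hence
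$$
\lim_{s\to\infty}\|\mu^s\|_\Gamma^2\le C\|l^0-q^0\|_\Gamma .
$$
By the density of traces, the right side can be made arbitrarily small. $\square$

## 3. Conclusion and discussion

Theorem 1 contains Theorems 1 and 2 of [9]. The convergence statements of that paper correspond to two choices of the parameters in Theorem 2.

For $\theta=1$, steps (i), (ii) are the proximal algorithm (23), (24) of [9]. We obtain [9, Theorem 8] without its two $H^2$-assumptions and without the restriction $l^0\in H^{1/2}(\Gamma_K)$. Summable errors are square summable, so the accuracy criterion used there is covered.

For $\theta=0$ and $\delta_s=0$, steps (i), (ii) are the gradient method $l^s=l^{s-1}+r\,m(l^{s-1})$ of [9, (21)], in which $m(l)$ is the minimizer of $\chi(m)+\langle l,m\rangle+\frac r2\|m\|_\Gamma^2$. To see this, minimize $J(v)+\langle l,m\rangle+\frac r2\|m\|_\Gamma^2$ over the pairs with $v_n\le m$. Minimization in $m$ first gives $m=\max\{v_n,-l/r\}$ and the value $M(v,l)$. Hence $m(l^{s-1})=m^s$.

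This method is studied in [9] for a solution $u\in[H^2(\Omega)]^2$ with contact pressure $-\sigma_n(u)\in L_2(\Gamma_K)$. By Green's formula, the pair $(u,-\sigma_n(u))$ then satisfies (5). Theorem 2 therefore gives $m(l^s)\to0$ and $J(u^s)\to J(u)$, which are [9, Theorem 7] and the assertion following it. It also gives norm convergence of $u^s$ and $l^s$.

The relation $m(l^s)\to0$ for this exact method holds even without a saddle point, by the usual dual ascent argument. Indeed, $\Phi_s'(u^s)=0$ means that $u^s$ minimizes $J(v)+\langle l^s,v_n\rangle$ over $W$. The minimum value is $h_s=J(u^s)+\langle l^s,m^s\rangle\le J(0)=0$. For $s\ge2$ we have $l^{s-1}\ge0$ and $u_n^s\le m^s$, so
$$
h_{s-1}\le J(u^s)+\langle l^{s-1},m^s\rangle=h_s-r\|m^s\|_\Gamma^2 .
$$
Summing gives $\sum\|m^s\|_\Gamma^2<\infty$.

## References

[1] B. Chaudet-Dumas, *Shape optimization for contact problems in linear elasticity*, arXiv:2208.13413.

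[2] P. G. Ciarlet, *Linear and Nonlinear Functional Analysis with Applications*, SIAM, Philadelphia, 2013.

[3] G. Fichera, *Boundary value problems of elasticity with unilateral constraints*, in: Handbuch der Physik VIa/2, Springer, Berlin, 1972.

[4] M. Fortin and R. Glowinski, *Augmented Lagrangian Methods*, North-Holland, Amsterdam, 1983.

[5] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[6] I. Hlaváček, J. Haslinger, J. Nečas, and J. Lovíšek, *Solution of Variational Inequalities in Mechanics*, Springer, New York, 1988.

[7] X. Lu, C. Su, and Z. Tan, *Essential multiplier methods for degenerate convex constraint representations*, arXiv:2612.42148.

[8] R. V. Namm and S. A. Sachkov, *Solving the quasi-variational Signorini inequality by the method of successive approximations*, Zh. Vychisl. Mat. Mat. Fiz. **49** (2009), 805–814.

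[9] R. V. Namm and G. Woo, *Lagrange multiplier method for solving variational inequality in mechanics*, J. Korean Math. Soc. **52** (2015), 1195–1207.

[10] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res. **1** (1976), 97–116.

[11] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[12] G. Stadler, *Path-following and augmented Lagrangian methods for contact problems in linear elasticity*, J. Comput. Appl. Math. **203** (2007), 533–547.

[13] E. M. Vikhtenko and R. V. Namm, *Iterative proximal regularization of the modified Lagrangian functional for solving the quasi-variational Signorini inequality*, Comput. Math. Math. Phys. **48** (2008), 1536–1544.

[14] E. M. Vikhtenko, G. Woo, and R. V. Namm, *Sensitivity functionals in contact problems of elasticity theory*, Comput. Math. Math. Phys. **54** (2014), 1190–1200.

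[15] G. S. Woo, R. V. Namm, and S. A. Sachkov, *An iterative method based on a modified Lagrangian functional for finding a saddle point in the semicoercive Signorini problem*, Comput. Math. Math. Phys. **46** (2006), 23–33.
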